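# Rooting deep species trees under the coalescent: the price of having no clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasarathy, Mossel, Nowak and Roch showed that, under the multispecies coalescent, a species tree can be rooted from sequence data without a molecular clock. Their stochastic Farris transform reduces the problem to the clock case and, for a fixed number of species, loses only logarithmic factors. They asked what happens on deep trees.

We show that on deep trees any such reduction must lose a polynomial factor. Consider $n$ species, shortest internal branch $f$, and genes of length $2\le k\le n^\gamma$, where $\gamma$ is an explicit function of the largest edge weight. Under a clock, $O(f^{-2}(n^\gamma/k)\log n)$ genes determine the whole rooted tree. Without a clock, we prove that every method needs $\Omega(f^{-2}(n^\gamma/k)^2)$ genes to find the root. This holds even if the unrooted weighted tree is known and the clock is violated by only $O(f)$. The bound applies once the largest edge weight is at least $1.072$ times the Kesten–Stigum value. A polynomial-time algorithm matches it up to a factor $\log n$.

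## 1 Introduction

Under a reversible substitution model, the sequences of a single gene say nothing about the root of its tree. The usual remedies are an outgroup or a molecular clock. With many genes there is a third option. Gene trees fluctuate around the species tree according to the multispecies coalescent (MSC), and these fluctuations depend on the direction of time. Allman, Degnan and Rhodes [ADR11] proved that unrooted gene tree topologies identify the root when there are at least five species. Finite-sample guarantees from error-free gene trees appear in [TRW23].

For sequence data, Mossel and Roch [MR17] showed that under a clock about $1/(f^2\sqrt k)$ genes of length $k\le f^{-2}$ are needed to detect a branch of length $f$ from pairwise distances. Dasarathy, Mossel, Nowak and Roch [DMNR17] attained the same bound without a clock, up to logarithmic factors. They estimate the differences between root-to-leaf distances and add noise to the sequences to cancel them. Their result suggests that a clock is statistically unnecessary. It treats the number of species as a constant, however, and their first open problem concerns the depth of the tree.

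For a single gene, the effect of depth is well studied. When edges are long, the signal from the top of a balanced tree decays polynomially in the number of leaves [EKPS00, Mos03, Mos04]. One might expect this loss to be the same with and without a clock.

We prove that it is not. The factor that depth costs under a clock is *squared* when the clock is removed, and the square is the correct order. The reason is that information about the root is carried only by pairs of sites of the same gene, and both sites must survive the trip from the top of the tree to the leaves. We know of no earlier polynomial separation between rooting with and without a clock in this model.

The results are stated in Section 2, and the lower bound is outlined in Section 3. The proofs are in Sections A–D.

## 2 Background and main results

### 2.1 Basic definitions

**Species phylogeny and gene trees.** We use the model of [DMNR17]. A species phylogeny $S$ is a rooted binary tree with $n\ge3$ leaves. Each edge $e$ is a population, with a length $\tau_e>0$ in coalescent units and a mutation rate $\mu_e$. Above the root $r$ lies a population of infinite length with its own rate.

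A gene tree $G$ is obtained by following one lineage from each leaf backwards in time. Any two lineages in the same population merge at rate $1$.

**Sequence data.** Given $G$, each of $k$ sites evolves independently under the Jukes–Cantor model. The state at the root of $G$ is uniform on $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}$. Along a lineage in population $e$ the state is *refreshed*, that is, replaced by an independent uniform state, at rate $\frac43\mu_e$. We observe the leaf sequences of $m$ independent genes.

Give edge $e$ the *weight* $\frac43\mu_e\tau_e$, and let $d$ be the resulting path metric on $S$. We say that $S$ is *ultrametric*, or has a clock, if $d(r,x)$ is the same for all leaves $x$.

**Definition 1 (Class of trees).** Fix $0<\mu_L\le\mu_U$ and $g>0$. For $0<f\le g/2$, let $\mathcal S_n(f)$ be the set of $n$-leaf phylogenies with all rates in $[\mu_L,\mu_U]$, all edge lengths at most $g$, and all internal edge lengths at least $f$. Put
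$$\omega=\tfrac43\mu_Ug,\qquad \gamma=\frac{4\omega}{\log2}-2,\qquad \Lambda=n^{\max(\gamma,0)}.$$

Thus $\omega$ is the largest possible weight, and $2e^{-2\omega}=2^{-\gamma/2}$. The Kesten–Stigum threshold is $\gamma=0$. Throughout, $c$, $C$ and $n_0$ are positive constants that depend only on $\mu_L,\mu_U,g$ and may change from line to line. We write $\asymp$ for equality up to such constants.

**Definition 2 (Rooting problem).** Let $S^-$ be the unrooted weighted tree obtained from $(S,d)$ by suppressing $r$. Given $S^-$ and the sequence data, find the edge of $S^-$ that contains $r$.

A lower bound for this problem is also a lower bound for estimating the rooted topology from the sequences alone.

### 2.2 Main result

Let $\gamma_0=14-8\sqrt3\approx0.144$. The condition $\gamma>\gamma_0$ says that $\omega$ exceeds $8-4\sqrt3<1.072$ times its Kesten–Stigum value.

**Theorem 1 (Lower bound).** *Suppose $\gamma>\gamma_0$, $n\ge n_0$ and $k\le n^\gamma$. There are $S,S'\in\mathcal S_n(f)$ with the same unrooted weighted tree, rooted on different edges, whose data distributions are within total variation distance $1/2$ whenever*
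$$m\le\frac{c}{f^2}\left(\frac{n^\gamma}{k}\right)^2 .$$
*Every rooting method then errs with probability at least $1/4$ on one of them. In each tree, the root-to-leaf distances differ by at most $\frac83\mu_Uf$.*

**Theorem 2 (Matching upper bound).** *Suppose $\gamma\ne0$, $k\ge2$ and $\varepsilon\in(0,1)$. A polynomial-time algorithm solves the rooting problem for every $S\in\mathcal S_n(f)$ with probability at least $1-\varepsilon$, provided*
$$m\ge\frac{C}{f^2}\left(1+\frac{\Lambda}{k}\right)^2\log\frac n\varepsilon .$$

For comparison we record a bound under a clock. It combines the distance averaging of [Roc10] with the pooling of genes in [DNR15], and we claim no novelty for the method.

**Proposition 1 (Clock benchmark).** *Suppose $\gamma\neq0$. The rooted topology of every ultrametric $S\in\mathcal S_n(f)$ can be recovered from the sequences alone with probability at least $1-\varepsilon$, provided $m\ge Cf^{-2}(1+\Lambda/k)\log(n/\varepsilon)$.*

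These results describe two regimes.

- **Short edges ($\gamma<0$).** The root can be found from $O(f^{-2}\log n)$ genes, with or without a clock.
- **Long edges ($\gamma>\gamma_0$ and $2\le k\le n^\gamma$).** Rooting without a clock takes $f^{-2}(n^\gamma/k)^2$ genes, up to a factor $\log n$. Any reduction to the ultrametric case of Proposition 1 must lose a factor of order $n^\gamma/(k\log n)$.

The second regime also reverses the trade-off between number and length of genes. When $m\asymp1/(f^2\sqrt k)$, the total number of sites $mk$ is smallest for short genes. Here it decreases like $1/k$ until $k$ reaches $n^\gamma$.

### 2.3 Proof idea and further results

**The Farris transform.** The reduction of [DMNR17] rests on estimating the height differences $\Delta_{xy}=\frac34(d(r,x)-d(r,y))$. For three species, accuracy $\phi$ is achieved there with $O(1\vee 1/(k\phi^2))$ genes. This step is already expensive on deep trees, even when the rooted topology is known.

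**Theorem 3 (Height differences).** *Suppose $\gamma>\gamma_0$, $n\ge n_0$, $k\le n^\gamma$ and $0<\phi\le g/4$. There are two trees in $\mathcal S_n(g/4)$, with the same rooted topology and the same unrooted weighted tree, in which some $\Delta_{xy}$ differs by $2\mu_U\phi$. Their data distributions are within total variation distance $1/2$ whenever $m\le c\phi^{-2}(n^\gamma/k)^2$.*

**Lower bound.** We replace the leaves by a more informative observer, who sees a sparse random subset of the states near the root. This observer sees two or more lineages at a given site with probability $O(n^{-\gamma})$. A gene in which this happens at only one site has the same law for every position of the root. Genes with two such sites have probability $O((k/n^\gamma)^2)$.

**Upper bound.** We avoid estimating $\Delta_{xy}$. Instead we use a ratio of two covariances, across genes, between correlations of clades. The unknown heights cancel in this ratio. What remains is a strictly monotone function of the time at which two clades join, whatever the mutation rates are.

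## 3 Key ideas in the lower bound

### 3.1 The construction

Choose $h$ with $3\cdot2^h\le n<3\cdot2^{h+1}$. Take three complete binary trees of depth $h$, with top vertices $o_1,o_2,o_3$ and all edges of length $g$. To get exactly $n$ leaves, replace $n-3\cdot2^h$ leaf edges by an edge of length $g/2$ followed by two leaf edges of length $g/2$. Join each $o_i$ to a central vertex $o$ by a *stem* of length $g$.

Let $S(i,t)$ be this tree rooted on stem $i$, at $t$ coalescent units from $o$. Every population, including the root population, has rate $\mu_U$. Theorem 1 uses $S(2,f)$ and $S(3,f)$. Theorem 3 uses $S(3,g/2)$ and $S(3,g/2+\phi)$.

Fix two root positions on the stems, $\phi$ coalescent units apart, and consider one gene. Let $F$ be the part of its gene tree below $o_1,o_2,o_3$. This is a weighted forest, and its law does not depend on the root. Given $F$, index by $\ell$ the lineages that reach $o_1,o_2,o_3$. Let $\xi_{\ell j}$ be the state of lineage $\ell$ at site $j$ at that point.

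For a set $R$ of pairs $(\ell,j)$, let $K(R)$ be the Kullback–Leibler (KL) divergence between the laws of $(\xi_{\ell j})_{(\ell,j)\in R}$ under the two rootings, given $F$. Let $r_j$ be the number of pairs in $R$ with site $j$. Call site $j$ *informative* if $r_j\ge2$.

### 3.2 The three steps

> **Key idea 1: A deep clade is no more informative than an erasure channel.**

**Proposition 2 (Reduction to erasures).** *Suppose $\gamma>\gamma_0$ and $n\ge n_0$. For every $F$ there are $\eta_\ell\in[0,1]$ with $\sum_\ell\eta_\ell\le Cn^{-\gamma/2}$ and the following property. Let $R$ contain each $(\ell,j)$ independently with probability $\eta_\ell$. Then, given $F$, the KL divergence between the two laws of the leaf sequences is at most $\mathbb E K(R)$.*

The comparison with erasure channels follows Polyanskiy and Wu [PW17]. The work lies in obtaining the exact exponent for every gene forest, however much it differs from the species tree.

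> **Key idea 2: One informative site cannot see the root.**

**Proposition 3 (One site).** *If at most one site is informative, then $K(R)=0$.*

This follows from the classical reversibility of the Wright–Fisher diffusion with parent-independent mutation. The link between that diffusion and single-site MSC likelihoods is standard [BBF+12], and reversibility is used to infer unrooted trees in [SMD+16]. Mutation at two linked sites is not parent-independent, and reversibility then fails [LSY99].

> **Key idea 3: Several informative sites see the root only at order $\phi^2$.**

**Proposition 4 (Several sites).** *For every $R$, we have $K(R)\le\phi^2\prod_{j:\,r_j\ge2}(Cr_j)^{r_j}$.*

This bound does not involve the total number of lineages, and it is summable against the law of $R$.

## 4 Concluding remarks

We have determined, up to a factor $\log n$, the number of genes of length $2\le k\le n^\gamma$ needed to root a species tree without a clock when $\gamma>\gamma_0$. Three questions remain open.

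1. The lower bound does not cover $0<\gamma\le\gamma_0$. The restriction enters only through Lemma 3. Tightness of the Kesten–Stigum bound for four states was recently proved on regular and Poisson trees [OAI26]. Our argument would need a version that is uniform over gene forests.
2. For $k>n^\gamma$, Theorem 2 gives $O(f^{-2}\log n)$ genes. We do not know how much longer genes improve on this without a clock.
3. Theorem 2 takes $S^-$ as input. We have not shown that the same number of genes suffices to estimate $S^-$ and the root together.

## A Main theorem: proof

**Proof (Theorems 1 and 3).** Fix $F$ and let $\eta=\sum_\ell\eta_\ell\le Cn^{-\gamma/2}$. The counts $r_1,\dots,r_k$ are i.i.d., and $\mathbb P[r_j=s]\le\eta^s/s!$. Since $s^s/s!\le e^s$, for $n\ge n_0$ we have
$$b:=\mathbb E\big[(Cr_j)^{r_j}\mathbf 1\{r_j\ge2\}\big]\le\sum_{s\ge2}(Ce\eta)^s\le C'n^{-\gamma}.$$
Now sum over the set of informative sites. By Propositions 3 and 4, and since $k\le n^\gamma$,
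$$\mathbb EK(R)\le\phi^2\sum_{s\ge2}\binom ks b^s\le\phi^2(kb)^2e^{kb}\le C\phi^2(k/n^\gamma)^2 .$$

Revealing $F$ can only increase the divergence, and $F$ has the same law under both rootings. By Proposition 2, the divergence for $m$ genes is therefore at most $Cm\phi^2(k/n^\gamma)^2$. Pinsker's inequality bounds the total variation distance by $1/2$ when $m\le c\phi^{-2}(n^\gamma/k)^2$.

In $S(i,t)$, the leaves outside clade $i$ are farther from the root than those inside it by $\frac83\mu_Ut$ in the metric $d$. The trees $S(2,f)$ and $S(3,f)$ lie in $\mathcal S_n(f)$ and have $\phi=2f$, which proves Theorem 1. The trees $S(3,g/2)$ and $S(3,g/2+\phi)$ lie in $\mathcal S_n(g/4)$. Taking $x$ in clade 1 and $y$ in clade 3 proves Theorem 3. ∎

## B Reduction to erasures: proofs

Consider a point on a tree of $F$. Let $P_i$ be the law, at one site, of the leaves below this point, given that its state is $i$. Write $\langle\cdot\rangle$ for the uniform average over the state indices that appear. Set
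$$Q=\langle P_i\rangle,\qquad p_i=P_i/Q,\qquad v_i=p_i-1\in[-1,3].$$
For a vector $p$ with $\langle p_i\rangle=1$, define
$$\mathsf X=\langle p_i^2\rangle-1,\qquad \mathsf I=\langle(p_i-1)\log p_i\rangle,\qquad \mathsf J=\langle1/p_i\rangle-1 .$$
Let $\chi=\mathbb E_Q\mathsf X$ and $I=\mathbb E_Q\mathsf I$. By symmetry, $\chi=\mathbb E_Qv_i^2=\chi^2(P_i\|Q)$ for each $i$.

Moving the point up an edge by weight $t$ leaves $Q$ unchanged and multiplies $v$ by $e^{-t}$. So $\chi$ decays at rate exactly $2$ along edges, but we have no subadditivity for it at mergers. The symmetrized entropy $I$, used for this purpose in [FK09], is additive at mergers but may decay more slowly. We use $I$ to control the error terms in the recursion for $\chi$.

Let $\beta=1+\sqrt3/2$. Then $\gamma>\gamma_0$ is equivalent to $2e^{-\beta\omega}<1$. The *height* of a point is its weighted distance from the leaves below it. No merger in $F$ occurs below height $\omega/2$.

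**Lemma 1 (A priori decay).** *At a point of height $t\ge\omega/2$ with $N$ leaves below it, $\chi\le CNe^{-\beta t}$.*

**Proof.** We first show that $\mathsf J\ge\frac34\mathsf X$ for positive $p$. Minimizing the difference amounts to minimizing $\sum_i\psi(p_i)$, where $\psi(u)=1/u-\frac34u^2$. This sum blows up at the boundary, so an interior minimizer exists.

At a minimizer the values $\psi'(p_i)$ are equal, and $\psi''(p_i)+\psi''(p_j)\ge0$ for $i\ne j$. Hence at least three coordinates lie in the interval $\{\psi''\ge0\}$, on which $\psi'$ is strictly increasing. These three are equal, so $p=(1+3s,1-s,1-s,1-s)$ up to order. For this vector,
$$\mathsf X=3s^2,\qquad \mathsf J=\frac{3s^2}{(1+3s)(1-s)}\ge\frac34\mathsf X .$$

Next, write
$$\mathsf X=\tfrac12\langle(p_i-p_j)^2\rangle,\quad \mathsf I=\tfrac12\Big\langle(p_i-p_j)\log\frac{p_i}{p_j}\Big\rangle,\quad \mathsf J=\tfrac12\Big\langle\frac{(p_i-p_j)^2}{p_ip_j}\Big\rangle .$$
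The inequality $|\log(p_i/p_j)|\le|p_i-p_j|/\sqrt{p_ip_j}$ and Cauchy–Schwarz give $\mathsf I\le\sqrt{\mathsf X\mathsf J}\le\frac2{\sqrt3}\mathsf J$. Along an edge $dv/dt=-v$, so
$$\frac{dI}{dt}=-\mathbb E_Q[\mathsf I+\mathsf J]\le-\beta I .$$

Moreover $I=\langle \mathrm{KL}(P_i\|P_j)\rangle$, so $I$ is additive at mergers. It equals a finite constant at height $\omega/2$ above a single leaf. Hence $I\le CNe^{-\beta t}$. Finally $v^2\le4v\log(1+v)$ on $(-1,3]$, so $\chi\le4I$. ∎

**Lemma 2 (Mergers).** *If lineages with values $\chi'$ and $\chi''$ merge, then $\chi\le\chi'+\chi''+42\chi'\chi''$.*

**Proof.** Take expectations under $Q'\otimes Q''$, so that $v'$ and $v''$ are independent and centered. Put $s=\langle v_i'v_i''\rangle$ and $N=\langle(1+v'_i)^2(1+v''_i)^2\rangle$. Then $Q=Q'Q''(1+s)$, and
$$1+\chi=\mathbb E\frac N{1+s}=\mathbb EN-\mathbb E[Ns]+\mathbb E\Big[s^2\frac N{1+s}\Big].$$

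The first term is $(1+\chi')(1+\chi'')$. For the second,
$$|\mathbb E[(1+v_i')^2v_j']|=|\mathbb E[(2+v_i')v_i'v_j']|\le5\chi',$$
and likewise for $v''$, so $|\mathbb E[Ns]|\le25\chi'\chi''$. For the third, $N\le4(1+s)^2$ and $1+s\le4$, so $N/(1+s)\le16$. Also $\mathbb Es^2\le\chi'\chi''$ by Cauchy–Schwarz. Adding the three bounds proves the lemma. ∎

**Lemma 3 (Exact exponent).** *Let $\chi_\ell$ be the value of $\chi$ where lineage $\ell$ reaches the top of its clade. If $\gamma>\gamma_0$, then $\sum_\ell\chi_\ell\le Cn^{-\gamma/2}$ for every $F$.*

**Proof.** Lemma 2 gives $\chi\le\chi'e^{21\chi''}+\chi''e^{21\chi'}$. At a leaf $\chi=3$. Unroll this recursion down to the leaves, and bound the exponents by Lemma 1. This yields
$$\sum_\ell\chi_\ell\le3e^{-2h\omega}\sum_x\exp\Big(C\sum_{y}e^{-\beta t_{xy}}\Big).$$
Here $x$ ranges over all leaves, $y$ ranges over the other leaves in the same tree of $F$, and $t_{xy}$ is the height at which their lineages merge.

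This height is at least that of their most recent common ancestor in $S$. For given $x$, that ancestor has height $\omega/2$ for at most one $y$, and height $j\omega$ for at most $2^j$ leaves $y$. The inner sum is thus at most $1+\sum_{j\ge1}(2e^{-\beta\omega})^j<\infty$. Therefore
$$\sum_\ell\chi_\ell\le Cne^{-2h\omega}\le C'n^{-\gamma/2}.\qquad∎$$

The next lemma is a crude form of a bound in [OP22]. We include a direct proof.

**Lemma 4 (Contraction).** *Let $W$ be the channel with rows $P_1,\dots,P_4$. Then $\mathrm{KL}(\pi W\|\pi'W)\le48\chi\,\mathrm{KL}(\pi\|\pi')$ for all input laws $\pi,\pi'$.*

**Proof.** Let $\rho$ be an input law, and let $\nu$ be a signed measure of total mass zero on its support. At each output, Cauchy–Schwarz gives
$$(\nu W)^2=\Big(\sum_i\nu_i(P_i-\rho W)\Big)^2\le\Big(\sum_i\frac{\nu_i^2}{\rho_i}\Big)\sum_{i<j}\rho_i\rho_j(P_i-P_j)^2 .$$
We have $\rho_i\rho_j(P_i+P_j)\le\rho W$. Also, summing over outputs and using the triangle inequality through $\sqrt Q$,
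$$\sum\frac{(P_i-P_j)^2}{P_i+P_j}\le2\sum\big(\sqrt{P_i}-\sqrt{P_j}\big)^2\le8\chi .$$
There are six pairs $i<j$, so $\sum(\nu W)^2/\rho W\le48\chi\sum_i\nu_i^2/\rho_i$. Apply this with $\nu=\pi-\pi'$ and $\rho=\pi'+t\nu$ in the identity
$$\mathrm{KL}(\pi\|\pi')=\int_0^1(1-t)\sum_i\frac{\nu_i^2}{\pi_i'+t\nu_i}\,dt$$
and in the same identity for the outputs. ∎

**Proof (Proposition 2).** Put $\eta_\ell=48\chi_\ell$. By Lemma 3 these numbers have the required sum, and they are at most $1$ for $n\ge n_0$. Given $F$, the data arise by passing each $\xi_{\ell j}$ independently through the channel of lineage $\ell$.

Write $D(\cdot)$ for the divergence between the two laws of a collection of variables. Let $Y$ be the output for $\xi_{\ell j}$. Let $Z$ be any collection of inputs or outputs of other coordinates. The chain rule and Lemma 4, applied conditionally on $Z$, give
$$D(Y,Z)\le D(Z)+\eta_\ell\big(D(\xi_{\ell j},Z)-D(Z)\big)=(1-\eta_\ell)D(Z)+\eta_\ell D(\xi_{\ell j},Z).$$
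Applying this to each coordinate in turn gives the bound $\mathbb EK(R)$. ∎

## C Moving the root: proofs

Let $a=\frac43\mu_U$ be the refresh rate. Given the gene tree, sites are independent and each single state is uniform. So the entries at sites with $r_j=1$ are uniform and independent of all other entries, under either rooting. We may delete them without changing $K(R)$.

**Proof (Proposition 3).** It suffices to consider one site. Suppose $N$ lineages enter a population of length $t$, and those leaving it at the top receive i.i.d. states with law $p$. Let $u_\nu(t,p)$ be the probability that the entering lineages carry a prescribed assignment of states with counts $\nu=(\nu_1,\dots,\nu_4)$. Then $u_\nu(0,p)=p^\nu$. Conditioning on the first merger or refresh backwards in time gives
$$\partial_tu_\nu=\sum_i\Big[\binom{\nu_i}2+\frac{a\nu_i}4\Big]u_{\nu-e_i}-\Big[\binom N2+aN\Big]u_\nu .$$
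The same coefficients describe the action on monomials of
$$\mathcal L=\frac12\sum_{i,j}p_i(\mathbf 1_{i=j}-p_j)\partial_i\partial_j+a\sum_i\Big(\frac14-p_i\Big)\partial_i .$$
Hence $u_\nu(t,\cdot)=T_tp^\nu$, where $T_t=e^{t\mathcal L}$ is the Wright–Fisher semigroup.

We use two classical facts (see [EG93]). Let $\Pi$ be the Dirichlet law with all four parameters equal to $a/2$. Then $T_t$ is self-adjoint on $L^2(\Pi)$, and $T_tu\to\int u\,d\Pi$ as $t\to\infty$ for every polynomial $u$.

Prescribe states for the observed lineages at $o_1,o_2,o_3$, and let $u_1,u_2,u_3$ be the corresponding monomials. At any higher point of the species tree, consider the probability of the prescribed states below it when the lineages at that point are i.i.d. with law $p$. This is a polynomial in $p$. By linearity it evolves by $T_t$ along a population. By independence the two polynomials multiply at a speciation.

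The probability of the prescribed states under $S(3,t)$ is therefore
$$\int T_t\big[T_gu_1\cdot T_gu_2\big]\cdot T_{g-t}u_3\,d\Pi=\int T_gu_1\cdot T_gu_2\cdot T_gu_3\,d\Pi .$$
The right side depends neither on $t$ nor on the choice of stem. ∎

**Proof (Proposition 4).** By Proposition 3 we may assume that some site is informative. Let $r=\sum_jr_j$, summed over informative sites. Let $P$ and $P'$ be the two laws of these $r$ entries. By the sampling consistency of the coalescent, we need to follow at most $r$ lineages and $r$ sites. Mergers and refreshes then occur at total rate at most $(\frac12+a)r^2$. The law of the entries depends only on the ordered sequence of these events.

*Total variation.* Compare $S(i,t)$ with $S(i,t+s)$, allowing $t=0$. The first has an extra segment of length $s$ above $o_i$. The second has an extra segment of length $s$ in the population ancestral to the other two clades. Deleting these segments leaves the same tree. The two processes can thus be coupled to agree unless an event occurs in a deleted segment. For roots on different stems, pass through the tree rooted at $o$. In all cases,
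$$\textstyle\sum|P-P'|\le Cr^2\phi .$$

*Smallest probability.* Fix a site $j$. For each of its $r_j$ observed lineages, let $t_\ell$ be the time until it first merges with another of them. If each lineage is refreshed within its time $t_\ell$, the $r_j$ states are i.i.d. uniform. So, given the gene tree, every pattern at site $j$ has probability at least $\prod_\ell\frac14(1-e^{-at_\ell})$.

Each $t_\ell$ stochastically dominates $E/r_j$, where $E$ is a standard exponential. By concavity, $1-e^{-aE/r_j}\ge(1-e^{-aE})/r_j$. Hence $\mathbb E\log(1-e^{-at_\ell})\ge-\log r_j-C$. Jensen's inequality over the gene tree now gives
$$\min P'\ge\prod_j(c/r_j)^{r_j}.$$

Finally, $K(R)\le\chi^2(P\|P')\le(\sum|P-P'|)^2/\min P'$. Since $r^4\le16^r$, the claim follows. ∎

## D Upper bounds: proofs

### D.1 Estimating correlations

Deleting an edge of $S^-$ leaves two *sides*. For a side $Y$, we call the deleted edge the edge of $Y$. Let $o_Y$ be its endpoint in $Y$, and let $|Y|$ be the number of leaves of $Y$. If $|Y|\ge2$, then $Y$ splits at $o_Y$ into two subsides. A side that does not contain the root is a clade of $S$. For leaves $x,x'\in Y$, let $x\wedge x'$ be the last common vertex of the paths from $o_Y$ to $x$ and to $x'$.

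We average over leaves with a flow, as in [EKPS00].

**Lemma 5 (Weights).** *Each side $Y$ carries a probability measure $\pi_Y$ on its leaves that depends only on its topology, gives mass $1/2$ to each subside if $|Y|\ge2$, and satisfies*
$$\mathcal E(Y):=\sum_{x,x'}\pi_Y(x)\pi_Y(x')e^{2d(o_Y,x\wedge x')}\le C\sqrt\Lambda .$$

**Proof.** All edges of $S^-$ have weight at most $\omega$, except one of weight at most $2\omega$. At the cost of a constant factor we may take all weights equal to $\omega$. A leaf has $\mathcal E=1$. Splitting the mass as $(q_1,q_2)$ between the subsides gives
$$\mathcal E(Y)\le e^{2\omega}\big(q_1^2\mathcal E(Y_1)+q_2^2\mathcal E(Y_2)\big)+\tfrac12 .$$
If $\gamma<0$, then $e^{2\omega}<2$, and even splits keep $\mathcal E$ bounded.

If $\gamma>0$, put $\alpha=\gamma/2$, so that $e^{2\omega}=2^{1+\alpha}$. Take $q_i\propto|Y_i|^{-\alpha}$. By convexity,
$$\sum_iq_i^2|Y_i|^\alpha=\big(|Y_1|^{-\alpha}+|Y_2|^{-\alpha}\big)^{-1}\le e^{-2\omega}|Y|^\alpha .$$
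Since $q_1^2+q_2^2\ge\frac12$, induction gives $\mathcal E(Y)\le(L+1)|Y|^\alpha-L$ with $L=1/(e^{2\omega}-2)$. Making the first split even costs another constant factor. ∎

At a given site, let $\sigma_x=1$ if leaf $x$ has state $\mathtt A$ or $\mathtt G$, and $\sigma_x=-1$ otherwise. For disjoint sides $Y$ and $Y'$, define
$$Z_Y=\sum_{x\in Y}\pi_Y(x)e^{d(o_Y,x)}\sigma_x,\qquad c_{YY'}=\mathbb E[Z_YZ_{Y'}\mid G].$$
For leaves, $-\log c_{xy}$ is the weighted distance in $G$, which is at least $d(x,y)$. Hence $0\le c_{YY'}\le1$.

**Lemma 6 (Estimation).** *Let $\zeta,\delta\in(0,1/2)$. With probability $1-\delta$, a moment $\mathbb Ec_{YY'}$ can be estimated within $\zeta$ from $C\zeta^{-2}(1+\Lambda/k)\log(1/\delta)$ genes. If $k\ge2$, the same holds for a moment $\mathbb E[c_{XX'}c_{YY'}]$ with $C\zeta^{-2}(1+\Lambda/k)^2\log(1/\delta)$ genes.*

**Proof.** Given $G$, the mean of a product of four $\sigma$'s is the product of the $c$'s over a pairing with edge-disjoint paths. It is therefore at most the sum over all three pairings. Thus
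$$\mathbb E[Z_Y^2Z_{Y'}^2\mid G]\le\mathcal E(Y)\mathcal E(Y')+2\le C\Lambda .$$
Given $G$, the average of $Z_YZ_{Y'}$ over $k'$ sites has mean $c_{YY'}$ and second moment at most $1+C\Lambda/k'$. For a product of two $c$'s, multiply averages over two disjoint sets of $\lfloor k/2\rfloor$ sites. These averages are independent given $G$. In both cases, apply the median-of-means estimator across genes. ∎

### D.2 A monotone ratio

Fix a non-root vertex of $S$, and measure coalescent time $s\ge0$ upwards from it. Let $\theta(s)$ be $\frac83$ times the mutation rate at time $s$. It lies between $\theta_L=\frac83\mu_L$ and $\theta_U=\frac83\mu_U$. Put $w(s)=\exp(-\int_0^s\theta)$.

For four distinct lineages present at time $s$, with pairwise merger times $T_{ij}$, define
$$M(s)=\mathbb Ew(T_{12}),\qquad V_2(s)=\operatorname{Var}w(T_{12}),$$
$$V_1(s)=\operatorname{Cov}(w(T_{12}),w(T_{13})),\qquad V_0(s)=\operatorname{Cov}(w(T_{12}),w(T_{34})).$$
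Since $T_{12}-s$ is a standard exponential,
$$\frac{w}{1+\theta_U}\le M\le\frac{w}{1+\theta_L}.\tag{1}$$

**Lemma 7 (Monotonicity).** *We have $V_1\asymp V_2\asymp w^2$. The function $\rho(s)=e^{-2s}(V_1-V_0)/V_1$ satisfies $\rho\asymp e^{-2s}$ and $(\log\rho)'\le-c$.*

**Proof.** Let $M_i=V_i+M^2$ be the uncentered moments. Conditioning on the first merger gives
$$M'=M-w,\qquad M_2'=M_2-w^2,$$
$$M_1'=3M_1-2wM-M_2,\qquad M_0'=6M_0-2wM-4M_1 .$$
With $q=(w-M)^2$, these become
$$V_2'=V_2-q,\qquad V_1'=3V_1-V_2,\qquad V_0'=6V_0-4V_1 .$$
Put $U_2=V_2-V_1$, $U_1=V_1-V_0$ and $\Phi=U_2V_0-2U_1V_1$. Substitution gives
$$U_2'=2U_2-(V_1+q),\qquad U_1'=6U_1-U_2,$$
$$\Phi'=6\Phi-\big(4U_1V_1+V_0(V_1+q)\big).$$

A bounded solution of $y'=\kappa y-z$ with $\kappa>0$ equals $\int_s^\infty e^{-\kappa(t-s)}z(t)\,dt$. Since $\theta$ is bounded, $z\asymp w^j$ implies $y\asymp w^j$ for $j=2,4$. By (1), $q\asymp w^2$. Taking the last six equations in order, we find that $V_2,V_1,V_0,U_2,U_1\asymp w^2$ and $\Phi\asymp w^4$. Finally,
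$$(\log\rho)'=2-\frac{U_2}{U_1}+\frac{U_2}{V_1}=-\frac{\Phi}{U_1V_1}\le-c .\qquad∎$$

### D.3 Proof of Theorem 2

Let $v$ be an internal vertex of $S^-$, and let $A,B,C$ be the three sides adjacent to it. We say that the root is *toward* $C$ if it lies in $C$ or on the edge of $C$. We define two statistics from $S^-$ and the moments of Lemma 6.

Suppose first that $|A|\ge3$. Split $A$ into subsides $A'$ and $A''$ with $|A'|\ge2$, and split $A'$ into $A_1$ and $A_2$. Walk from $o_{A'}$ away from $o_A$, and stop at the first vertex that is a leaf or is at distance at least $\omega$ from $o_{A'}$. Let $J$ be the side that starts there. For $Y\in\{B,C\}$, put
$$K_1(Y)=\operatorname{Cov}(c_{A_1Y},c_{A_2A''}),\qquad K_2(Y)=\operatorname{Cov}(c_{JY},c_{JA''}),$$
and define
$$D_A(B,C)=K_1(C)K_2(B)-K_1(B)K_2(C).$$

If instead $|A|,|B|\le2$, pick leaves $x\in A$ and $y\in B$, and define
$$D'(A,B)=\operatorname{Cov}(c_{xy},c_{xC})\,\mathbb Ec_{yC}-\operatorname{Cov}(c_{xy},c_{yC})\,\mathbb Ec_{xC}.$$

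**Lemma 8 (Expected version of the test).** *There is a constant $c_0>0$ such that, whenever the statistics are defined:*

*(a) if the root is on the edge of $A$, then $D_A(B,C)=0$ and $D'(A,B)\ge c_0f$;*

*(b) if the root is toward $C$, then $D_A(B,C)\ge c_0f$ and $D'(A,B)=0$.*

**Proof.** *The statistic $D_A$.* In both cases $A$ is a clade. Measure time from $o_A$. Take leaves $x,x'\in A'$, $x''\in A''$ and $y\notin A$. Let $s=s_y$ be the time of the most recent common ancestor of $y$ and $A$ in $S$. Then
$$c_{xy}=e^{-d(x,y)}\frac{w(T_{xy})}{w(s)},\qquad c_{x'x''}=e^{-d(x',x'')}w(T_{x'x''}).$$

Let $p$ be the probability that $x$ and $x'$ have not merged by time $0$. At time $s$, the lineages of $x'$ and $x''$ are distinct with probability $e^{-s}$. Those of $x,x',x''$ are all distinct with probability $pe^{-3s}$. Given the history up to time $s$, the mean of $w(T_{xy})$ is always $M(s)$. So the covariance is the mean of the conditional covariance:
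$$\operatorname{Cov}(w(T_{xy}),w(T_{x'x''}))=(e^{-s}-pe^{-3s})V_1(s)+pe^{-3s}V_0(s)=e^{-s}V_1(s)\big(1-p\rho(s)\big).$$

Put $\lambda(s)=e^{-s}V_1(s)/w(s)$. Averaging over leaves gives
$$K_i(Y)=b_i\,e^{-d(o_A,o_Y)}\sum_{y\in Y}\pi_Y(y)\lambda(s_y)\big(1-p_i\rho(s_y)\big).$$
Here $b_i\asymp1$ does not depend on $Y$. The number $p_1$ is the average of $p$ under $\pi_{A_1}\otimes\pi_{A_2}$, and $p_2$ is its average under $\pi_J\otimes\pi_J$.

We have $p_1=e^{-\tau}$, where $\tau\le g$ is the length of the edge of $A'$. If $J$ is a leaf, then $p_2=0$. Otherwise $o_J$ is at least $g$ coalescent units below $o_{A'}$, so $p_2\le e^{-g}p_1$. Thus $p_1-p_2\ge c$. Expanding the definition, for some $b\asymp1$,
$$D_A(B,C)=b\,(p_1-p_2)\sum_{y\in B,\,z\in C}\pi_B(y)\pi_C(z)\lambda(s_y)\lambda(s_z)\big(\rho(s_y)-\rho(s_z)\big).$$

In case (a), all $s_y$ and $s_z$ equal the time of the root, so the sum vanishes.

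In case (b), all $s_y$ equal the time $s_0\le g$ of $v$, and all $s_z\ge s_0+f$. Moreover $s_z\le2g$ on a set of $\pi_C$-mass at least $1/2$. Indeed, this holds on all of $C$ if the root is on the edge of $C$. Otherwise it holds on the subside of $C$ that descends from $o_C$ in $S$. By Lemma 7 every term is nonnegative, and the terms from this set sum to at least $cf$.

*The statistic $D'$.* In case (b), fix $z\in C$. The lineages of $x$ and $y$ are exchangeable above $v$. So $(c_{xy},e^{d(x,v)}c_{xz})$ and $(c_{xy},e^{d(y,v)}c_{yz})$ have the same law. Averaging the moments over $z$ gives $D'(A,B)=0$.

In case (a), measure time from $v$, and let $\tau\in[f,g]$ be the time of the root. Condition on whether $y$ and $z\in C$ merge before time $\tau$. For some $b\asymp1$ this gives
$$D'(A,B)=b\Big[\big(e^{-\tau}V_1(\tau)+(1-e^{-\tau})V_2(\tau)\big)M(0)-e^{-\tau}V_1(\tau)M(\tau)\Big].$$
Since $M(0)\ge M(\tau)$, this is at least $b(1-e^{-\tau})V_2(\tau)M(0)\ge cf$. ∎

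> **Algorithm 1 (Rooting).** Estimate the moments by Lemma 6, and substitute them into the statistics to obtain $\widehat D$ and $\widehat D'$. For an edge $e$ of $S^-$ and an internal endpoint $v$ of $e$, let $A$ be the side across $e$ from $v$. Accept $e$ if, for every such $v$ and both ways of naming the other two sides $B$ and $C$:
>
> 1. if $|A|\ge3$, then $|\widehat D_A(B,C)|<c_0f/2$;
> 2. if $|B|\ge3$, then $\widehat D_B(C,A)>0$;
> 3. if $|A|,|B|\le2$, then $\widehat D'(A,B)>c_0f/2$.
>
> Return an accepted edge.

**Proof (Theorem 2).** There are $O(n)$ statistics. Each is a fixed polynomial in a bounded number of moments lying in $[0,1]$. Apply Lemma 6 with $\zeta=cf$ and $\delta=c\varepsilon/n$. With probability at least $1-\varepsilon$, every statistic is estimated with error less than $c_0f/2$. On this event the root edge is accepted, by Lemma 8.

Let $e$ be any other edge, and let $v$ be its endpoint nearer the root. Name the sides so that the root is toward $C$. We apply Lemma 8(b).

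- If $|A|\ge3$, then $D_A(B,C)\ge c_0f$, and test 1 fails.
- If $|B|\ge3$, then $D_B(C,A)=-D_B(A,C)\le-c_0f$, and test 2 fails.
- Otherwise $D'(A,B)=0$, and test 3 fails.

So the root edge is the only accepted edge. ∎

### D.4 Proof of Proposition 1

Let $H(v)$ be the distance from a vertex $v$ to the leaves below it. Put $\kappa(v)=\mathbb Ec_{xy}$ for leaves $x,y$ with most recent common ancestor $v$. By (1),
$$\frac{e^{-2H(v)}}{1+\theta_U}\le\kappa(v)\le\frac{e^{-2H(v)}}{1+\theta_L}.$$
If $u$ is an internal child of $v$, joined to it by an edge of length $\tau\ge f$, then
$$\kappa(u)\ge(1-e^{-\tau})e^{-2H(v)}+e^{-\tau}\kappa(v)\ge(1+cf)\kappa(v).\tag{2}$$

For a clade $Y$, the average $\sum_x\pi_Y(x)\sigma_x=e^{-H(o_Y)}Z_Y$ can be computed from the topology of $Y$. For disjoint clades $Y,Y'$ with most recent common ancestor $v$, the product of their averages has mean $\kappa(v)$. Take $\zeta=c'f$ with $c'$ small. By Lemma 6 and a union bound over $O(n^2)$ pairs, with probability $1-\varepsilon$ each such mean is estimated within $\zeta e^{-H(o_Y)-H(o_{Y'})}$.

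Start with the leaves as clusters, and repeatedly join the two clusters with the largest estimate. Suppose that all joins so far are correct. Let $H$ be the least height of a vertex not yet formed. Every current cluster has height at least $H-\omega$, so all current errors are at most $C\zeta e^{-2H}$. The largest true value among current pairs is at least $ce^{-2H}$.

If two clusters are not siblings, their most recent common ancestor has a child that is not yet formed. That child is the most recent common ancestor of two current clusters. By (2), the value of the non-sibling pair is then below the largest value by at least $cfe^{-2H}$. For $c'$ small enough, such a pair is not chosen. By induction, every join is correct. ∎
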